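# Gaussian Approximation and SVM Learning on Riemannian Manifolds via the Heat Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short proofs of two theorems of Ye and Zhou on a compact submanifold of $\mathbb R^n$: the learning rate of the multi-Gaussian support vector machine (SVM) in terms of the intrinsic dimension, and the $L^p$ approximation estimate behind it. In both proofs we differentiate the Gaussian with respect to its variance. For the approximation error, the restricted Gaussian solves the heat equation of the manifold up to a term dominated by a wider Gaussian, and Green's formula gives the estimate. For the sample error, the kernel is monotone in the variance, and a second moment computation controls all variances at once. We also show that a condition on the marginal distribution, implicit in the original argument, cannot be omitted.

**Key words and phrases:** manifold learning, Gaussian kernels, $L^p$ approximation, heat equation, multi-kernel classifier, Rademacher average.

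## 1 Introduction and the Multi-Gaussian Classifier

When data lie on a $d$-dimensional submanifold of $\mathbb R^n$, one expects learning rates to be governed by $d$ rather than $n$. Ye and Zhou [12] proved this for the SVM with Gaussians of flexible variance. Their proof combines an $L^p$ estimate for a Gaussian integral operator with a sample error bound quoted from Ying and Zhou [14].

Most of [12] is devoted to the $L^p$ estimate. The function, the volume element and the chordal distance are expanded in normal coordinates, and the remainders are integrated as the center of the coordinates moves. Local expansions also underlie the asymptotics for smooth functions in [2, 8, 11] and the recent high-order $L^2$ estimates of Lei, Shi and Yuan [7]. The sample error analysis of [14] uses empirical covering numbers, and its refinement by Ying and Campbell [13] uses entropy integrals for Rademacher chaos. Hamm and Steinwart [5] obtain faster rates under margin and noise conditions, with the variance prescribed or chosen by validation.

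In this paper each of the two ingredients is obtained from the **fundamental theorem of calculus in the variance**. No geodesics, normal coordinates, Taylor expansions of the approximated function or covering numbers are needed. We first describe the learning problem.

### 1.1 Classifiers and their errors

Let $X\subset\mathbb R^n$ be compact and $Y=\{1,-1\}$. Let $\rho$ be a probability measure on $X\times Y$ with marginal $\rho_X$, and put $\eta(x)=\mathbb E(y\mid x)$. The **misclassification error** of $\mathcal C:X\to Y$ is $\mathcal R(\mathcal C)=\rho\{\mathcal C(x)\ne y\}$. It is smallest for the **Bayes rule** $f_c=\operatorname{sgn}\eta$, where $\operatorname{sgn}0=1$.

For a loss $\phi:\mathbb R\to[0,\infty)$ and an independent sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ from $\rho$, write
$$\mathcal E(f)=\int\phi(yf(x))\,d\rho,\qquad \mathcal E_{\mathbf z}(f)=\frac1m\sum_{i=1}^m\phi(y_if(x_i)).$$
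The SVM uses the **hinge loss** $\phi(t)=(1-t)_+$.

### 1.2 Regularization with flexible variances

Let $(\mathcal H_\sigma,\|\cdot\|_{K_\sigma})$ be the reproducing kernel Hilbert space on $X$ of
$$K_\sigma(x,x')=\exp\Big(-\frac{|x-x'|^2}{2\sigma^2}\Big).$$
Since $K_\sigma(x,x)=1$, we have $|f(x)|\le\|f\|_{K_\sigma}$ for $f\in\mathcal H_\sigma$. The **multi-Gaussian classifier** is $\operatorname{sgn}f_{\mathbf z,\lambda}$, where $f_{\mathbf z,\lambda}$ solves
$$\inf_{\sigma>0}\ \inf_{f\in\mathcal H_\sigma}\big\{\mathcal E_{\mathbf z}(f)+\lambda\|f\|_{K_\sigma}^2\big\}.\tag{1.1}$$
The infimum need not be attained, so we allow any measurable choice of a pair $(\sigma,f)$ whose value is within $1/m$ of it. This includes exact minimizers.

## 2 Main Results

From now on $X$ is a smooth compact $d$-dimensional submanifold of $\mathbb R^n$ without boundary, $d\ge1$, with the induced metric. It need not be connected. Its volume measure is $V$, its Laplacian is $\Delta=\operatorname{tr}\nabla^2$, and $\|\cdot\|_p$ is the norm of $L^p(X)=L^p(X,V)$.

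**Definition 1.** The Sobolev space $H_2^p(X)$ is the completion of $C^\infty(X)$ under $\|f\|_{H_2^p}=\sum_{j=0}^2\|\nabla^jf\|_p$. For $0<\theta\le1$, the interpolation space $(L^p(X),H_2^p(X))_\theta$ is the set of $f\in L^p(X)$ with
$$\|f\|_{p,\theta}:=\sup_{t>0}\ t^{-\theta}\inf_{g\in H_2^p(X)}\big\{\|f-g\|_p+t\|g\|_{H_2^p}\big\}<\infty.$$

The first result contains [12, Theorem 1].

**Theorem 1.** *Let $\phi$ be the hinge loss. Suppose that $d\rho_X\le C_\rho\,dV$ and $f_c\in(L^1(X),H_2^1(X))_\theta$ for some $0<\theta\le1$. Then for $m\ge1$ and $0<\lambda\le1$,*
$$\mathbb E\,\mathcal R(\operatorname{sgn}f_{\mathbf z,\lambda})-\mathcal R(f_c)\le C\Big(\lambda^{-1/2}m^{-1/4}+\lambda^{\frac{2\theta}{2\theta+d}}\Big).\tag{2.1}$$
*In particular, for $m\ge2$ and $\lambda=(\log^2m/m)^{\frac{2\theta+d}{12\theta+2d}}$,*
$$\mathbb E\,\mathcal R(\operatorname{sgn}f_{\mathbf z,\lambda})-\mathcal R(f_c)\le C'\Big(\frac{\log^2m}{m}\Big)^{\frac{\theta}{6\theta+d}}.\tag{2.2}$$
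*The constants do not depend on $m$ or $\lambda$. The factor $\log^2m$ may be deleted from both the choice of $\lambda$ and the bound (2.2).*

**Remark 1.** The condition $d\rho_X\le C_\rho\,dV$ is not printed in [12, Theorem 1], although it appears in Corollary 1 there. It is used in the proof of [12, Proposition 7], where the norm of $L^1(\rho_X)$ is replaced by that of $L^1(X)$. In [5] the theorem is read with $\rho_X$ equal to the normalized volume, a special case of our condition. We show in §4.3 that the statement is false if $\rho_X$ is unrestricted.

The second result is [12, Theorem 2]. It concerns the operators
$$I_\sigma f(x)=(2\pi\sigma^2)^{-d/2}\int_XK_\sigma(x,y)f(y)\,dV(y).$$

**Theorem 2.** *There is a constant $C_X$, depending only on $X$, such that for all $1\le p\le\infty$, $f\in H_2^p(X)$ and $\sigma>0$,*
$$\|I_\sigma f-f\|_p\le C_X\,\sigma^2\|f\|_{H_2^p}.\tag{2.3}$$

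The proof gives slightly more: only $\|f\|_p+\|\Delta f\|_p$ is needed on the right.

## 3 $L^p$ Approximation via the Heat Equation

This section proves Theorem 2. Set $t=\sigma^2/2$ and
$$k_t(x,y)=(4\pi t)^{-d/2}e^{-|x-y|^2/(4t)},\qquad P_tf(x)=\int_Xk_t(x,y)f(y)\,dV(y),$$
so that $I_\sigma=P_t$.

### 3.1 Some facts on submanifolds

We use two standard facts. First, the Laplacian of the position vector is the mean curvature vector $\mathbf H(y)=\Delta y$, which is normal to $X$ at $y$.

Second, $X$ is uniformly a graph over its tangent spaces. That is, there are $r,M>0$ such that for each $x\in X$, all points of $X$ at Euclidean distance less than $r$ from $x$ lie in a graph
$$G_x=\{x+u+h_x(u):u\in T_xX,\ |u|<r\}\subset X,$$
where $h_x$ is smooth with values in $(T_xX)^\perp$ and
$$|h_x(u)|\le M|u|^2,\qquad\|Dh_x(u)\|\le M|u|.\tag{3.1}$$
To see this, let $\pi_x$ be the orthogonal projection onto $T_xX$ and apply the inverse function theorem to $(x,y)\mapsto(x,\pi_x(y-x))$ along the compact diagonal of $X\times X$. The inverse defines $h_x$, with $h_x(0)=0$, $Dh_x(0)=0$ and uniformly bounded second derivatives.

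Enlarge $M$ so that $M\ge1/r$ and $M\ge\max|\mathbf H|$. For $x,y\in X$, split the chord $w=y-x$ into its tangential and normal parts at $y$, written $w=w^\top+w^\perp$. Then
$$|w^\perp|\le M|w|^2.\tag{3.2}$$
For $|w|<r$ this is (3.1) at the point $y$. Otherwise $|w^\perp|\le|w|\le|w|^2/r$.

### 3.2 Boundedness and initial value of the operators

**Lemma 1.** *There is a constant $A$, depending only on $X$, such that*
$$\|P_tf\|_p\le A\|f\|_p\qquad(t>0,\ 1\le p\le\infty).\tag{3.3}$$
*If $f$ is continuous, then $P_tf(x)\to f(x)$ as $t\to0$ for every $x\in X$.*

*Proof.* Let $f$ be continuous. Outside $G_x$ we have $k_t(x,\cdot)\le(4\pi t)^{-d/2}e^{-r^2/(4t)}$, which is bounded for $t>0$ and tends to $0$ as $t\to0$. On $G_x$ the volume element is $J(u)\,du$ with $J=\det(I+Dh_x^TDh_x)^{1/2}$. Substituting $u=\sqrt t\,v$, we find that $G_x$ contributes
$$(4\pi)^{-d/2}\int_{|v|<r/\sqrt t}e^{-|v|^2/4}\Big[e^{-|h_x(u)|^2/(4t)}J(u)\,f\big(x+u+h_x(u)\big)\Big]dv$$
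to $P_tf(x)$. By (3.1), the bracket is bounded by $(1+M^2r^2)^{d/2}\|f\|_\infty$ and tends to $f(x)$ for fixed $v$. Dominated convergence gives $P_tf(x)\to f(x)$.

Taking $f=1$ in the same bounds gives $\int_Xk_t(x,y)\,dV(y)\le A$ for all $x$ and $t$. This proves (3.3) for $p=\infty$. For $p<\infty$, Hölder's inequality gives $|P_tf|^p\le A^{p-1}P_t(|f|^p)$. Integrating and using the symmetry of $k_t$ yields (3.3). □

### 3.3 Proof of Theorem 2

The identity (3.4) below is the computation behind Huisken's monotonicity formula [6], applied to a submanifold that does not move. Integrating the error of an approximate heat kernel in time is familiar from the parametrix method [9]. We do not know of an earlier derivation of (2.3) in this way.

*Proof of Theorem 2.* Fix $x$ and let $\nabla$ and $\Delta$ act on $y$. We have $\nabla|w|^2=2w^\top$ and $\Delta|w|^2=2d+2\langle w^\perp,\mathbf H\rangle$. By the chain rule,
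$$\Delta k_t=\Big(\frac{|w^\top|^2}{4t^2}-\frac d{2t}-\frac{\langle w^\perp,\mathbf H\rangle}{2t}\Big)k_t,\qquad\partial_tk_t=\Big(\frac{|w|^2}{4t^2}-\frac d{2t}\Big)k_t.$$
Subtracting gives
$$\partial_tk_t-\Delta k_t=\Big(\frac{|w^\perp|^2}{4t^2}+\frac{\langle w^\perp,\mathbf H\rangle}{2t}\Big)k_t.\tag{3.4}$$
Put $a=|w|^2/t$. By (3.2), the factor in parentheses is at most $M^2(a^2+a)$ in absolute value. Since $k_t=2^{d/2}e^{-a/8}k_{2t}$,
$$|\partial_tk_t-\Delta k_t|\le Bk_{2t},\qquad B:=2^{d/2}M^2\sup_{a\ge0}\,(a^2+a)e^{-a/8}.$$

Let $f\in C^\infty(X)$. As $X$ has no boundary, Green's formula gives $\int_X(\Delta k_t)f\,dV=P_t\Delta f$. Differentiating under the integral sign, we obtain
$$|\partial_tP_tf|\le P_t|\Delta f|+B\,P_{2t}|f|\qquad(t>0).$$
Integrate in time, using the initial value from Lemma 1:
$$|P_tf-f|\le\int_0^t\big(P_s|\Delta f|+B\,P_{2s}|f|\big)\,ds.$$
Minkowski's inequality and (3.3) now give
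$$\|P_tf-f\|_p\le At\big(\|\Delta f\|_p+B\|f\|_p\big).$$
Since $t=\sigma^2/2$ and $|\Delta f|\le\sqrt d\,|\nabla^2f|$, this proves (2.3) for smooth $f$. It extends to $H_2^p(X)$ by density and (3.3). □

## 4 Learning Rates

We first bound the sample error. As in [13, 14], it reduces to the supremum over $\sigma$ of a quadratic form in independent uniform signs $\varepsilon_1,\dots,\varepsilon_m$. We estimate this supremum by integrating the derivative of its square, a classical device used for example in Gallagher's proof of the large sieve [4]. The entropy method of [13] gives a sharper bound, but the following one suffices.

**Lemma 2.** *For any points $x_1,\dots,x_m\in X$,*
$$\mathbb E_\varepsilon\sup_{\sigma>0}\Big\|\sum_{i=1}^m\varepsilon_iK_\sigma(x_i,\cdot)\Big\|_{K_\sigma}\le2m^{3/4}.$$

*Proof.* The case $m=1$ is trivial, so let $m\ge2$. Put $s=1/(2\sigma^2)$ and $a_{ij}=|x_i-x_j|^2$. The squared norm equals $m+2Q(s)$, where
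$$Q(s)=\sum_{i<j}\varepsilon_i\varepsilon_je^{-sa_{ij}}.$$
The $N=\binom m2$ products $\varepsilon_i\varepsilon_j$ are orthonormal, so $\mathbb E\,Q(s)^2\le N$ for each $s\ge0$. For every choice of signs,
$$|Q'(s)|\le W(s):=\sum_{i<j}a_{ij}e^{-sa_{ij}},\qquad\int_0^\infty W(s)\,ds\le N.$$
Since $\sup_sQ(s)^2\le Q(0)^2+2\int_0^\infty|Q|\,W\,ds$, it follows that
$$\mathbb E\sup_sQ(s)^2\le N+2N^{3/2}\le\frac{m^2}2+\frac{m^3}{\sqrt2}\le m^3.$$
Two applications of Jensen's inequality bound the required expectation by $(m+2m^{3/2})^{1/2}\le2m^{3/4}$. □

We combine this with two textbook inequalities [10, Lemmas 26.2 and 26.9].

*Symmetrization.* For a uniformly bounded class $\mathcal G$ and independent $z_i$ with law $\rho$,
$$\mathbb E\sup_{g\in\mathcal G}\Big(\int g\,d\rho-\frac1m\sum_ig(z_i)\Big)\le\frac2m\,\mathbb E\sup_{g\in\mathcal G}\sum_i\varepsilon_ig(z_i).$$

*Contraction.* If $S\subset[-\tau,\tau]^m$ and $\psi_1,\dots,\psi_m$ are $L$-Lipschitz on $[-\tau,\tau]$, then
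$$\mathbb E\sup_{v\in S}\sum_i\varepsilon_i\psi_i(v_i)\le L\,\mathbb E\sup_{v\in S}\sum_i\varepsilon_iv_i.$$

**Proposition 1.** *Let $\tau=\sqrt{(\phi(0)+1)/\lambda}$, and let $\phi$ be $L$-Lipschitz on $[-\tau,\tau]$. For every $\sigma>0$ and $g\in\mathcal H_\sigma$,*
$$\mathbb E\,\mathcal E(f_{\mathbf z,\lambda})\le\mathcal E(g)+\lambda\|g\|_{K_\sigma}^2+4L\tau m^{-1/4}+\frac1m.$$

*Proof.* Comparison with $f=0$ in (1.1) shows that $f_{\mathbf z,\lambda}$ belongs to
$$\mathcal F=\bigcup_{\sigma'>0}\{f\in\mathcal H_{\sigma'}:\|f\|_{K_{\sigma'}}\le\tau\}.$$
Comparison with $g$ then gives
$$\mathcal E(f_{\mathbf z,\lambda})\le\sup_{f\in\mathcal F}\big(\mathcal E(f)-\mathcal E_{\mathbf z}(f)\big)+\mathcal E_{\mathbf z}(g)+\lambda\|g\|_{K_\sigma}^2+\frac1m.$$
Here $\mathbb E\,\mathcal E_{\mathbf z}(g)=\mathcal E(g)$. Functions in $\mathcal F$ are bounded by $\tau$, so symmetrization, contraction and the reproducing property bound the expected supremum by
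$$\frac{2L}m\,\mathbb E\sup_{f\in\mathcal F}\sum_i\varepsilon_if(x_i)=\frac{2L\tau}m\,\mathbb E\sup_{\sigma'>0}\Big\|\sum_i\varepsilon_iK_{\sigma'}(x_i,\cdot)\Big\|_{K_{\sigma'}}.$$
By Lemma 2, this is at most $4L\tau m^{-1/4}$. □

### 4.1 Rates for the hinge loss

Following [12], we take $g=I_\sigma f_c$ and balance its error against its norm. For $f\in L^p(X)$ and $h\in H_2^p(X)$, Theorem 2 and (3.3) give
$$\|I_\sigma f-f\|_p\le(A+1)\|f-h\|_p+C_X\sigma^2\|h\|_{H_2^p}.$$
Taking the infimum over $h$ yields
$$\|I_\sigma f-f\|_p\le(A+1+C_X)\|f\|_{p,\theta}\,\sigma^{2\theta}.\tag{4.1}$$
The map $y\mapsto K_\sigma(\cdot,y)$ is continuous into the unit sphere of $\mathcal H_\sigma$. Hence for $f\in L^1(X)$ the integral defining $I_\sigma f$ converges in $\mathcal H_\sigma$, and the reproducing property gives
$$\|I_\sigma f\|_{K_\sigma}^2=(2\pi\sigma^2)^{-d/2}\int_Xf\,I_\sigma f\,dV.\tag{4.2}$$

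*Proof of Theorem 1.* We recall the proof of Zhang's comparison inequality [15]. Let $\bar f$ be the truncation of a measurable function $f$ to $[-1,1]$. Then $\phi(y\bar f)=1-y\bar f\le\phi(yf)$, and $f_c\bar f\le0$ wherever $\operatorname{sgn}f\ne f_c$. Therefore
$$\begin{aligned}\mathcal R(\operatorname{sgn}f)-\mathcal R(f_c)&=\int_{\{\operatorname{sgn}f\ne f_c\}}|\eta|\,d\rho_X\le\int_X|\eta|(1-f_c\bar f)\,d\rho_X\\&=\mathcal E(\bar f)-\mathcal E(f_c)\le\mathcal E(f)-\mathcal E(f_c).\end{aligned}\tag{4.3}$$

Let $g=I_\sigma f_c$. The hinge loss is $1$-Lipschitz, so (4.1) gives
$$\mathcal E(g)-\mathcal E(f_c)\le C_\rho\|g-f_c\|_1\le C_1\sigma^{2\theta},\qquad C_1=C_\rho(A+1+C_X)\|f_c\|_{1,\theta}.$$
Since $|f_c|=1$, (4.2) and (3.3) give $\|g\|_{K_\sigma}^2\le AV(X)\sigma^{-d}$. Apply (4.3) and Proposition 1 with $L=1$ and $\tau=\sqrt{2/\lambda}$:
$$\mathbb E\,\mathcal R(\operatorname{sgn}f_{\mathbf z,\lambda})-\mathcal R(f_c)\le C_1\sigma^{2\theta}+AV(X)\lambda\sigma^{-d}+4\sqrt2\,\lambda^{-1/2}m^{-1/4}+\frac1m.$$
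The choice $\sigma=\lambda^{1/(2\theta+d)}$ proves (2.1), because $1/m\le\lambda^{-1/2}m^{-1/4}$.

Finally, let $\delta$ be $\log^2m/m$ or $1/m$. For $m\ge2$ we have $1/(3m)\le\delta\le1$. With $\lambda=\delta^{\frac{2\theta+d}{12\theta+2d}}$,
$$\lambda^{-1/2}\delta^{1/4}=\lambda^{\frac{2\theta}{2\theta+d}}=\delta^{\frac\theta{6\theta+d}}.$$
This gives (2.2) and its version without the logarithm. □

### 4.2 Rates for other loss functions

The same estimates recover [12, Theorem 3]. Let $\phi$ be convex with $\phi'(0)<0$ and $\phi''(0)>0$, and let $f_\rho^\phi$ minimize $\mathcal E$ over measurable functions. In place of (4.3) we use the comparison inequality of [1]: for such $\phi$ there is a constant $c_\phi$ with
$$\mathcal R(\operatorname{sgn}f)-\mathcal R(f_c)\le c_\phi\big(\mathcal E(f)-\mathcal E(f_\rho^\phi)\big)^{1/2}\tag{4.4}$$
for all measurable $f$.

**Theorem 3.** *Let $\phi$ be as above, and let $p\ge1$, $\alpha>0$, $\beta\ge0$ and $0<\theta\le1$. Assume that*

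* *$\phi$ is $C\tau^{2\beta}$-Lipschitz on $[-\tau,\tau]$ for every $\tau\ge1$;*
* *$\mathcal E(f)-\mathcal E(f_\rho^\phi)\le C\|f-f_\rho^\phi\|_p^\alpha$ for all measurable $f$;*
* *$f_\rho^\phi\in(L^p(X),H_2^p(X))_\theta$.*

*Put $q=\min\{p,2\}$ and $\gamma=\alpha\theta q/(\alpha\theta q+d)$. If $\delta$ is $\log^2m/m$ or $1/m$, and $\lambda=\delta^{1/(4\gamma+4\beta+2)}$, then*
$$\mathbb E\,\mathcal R(\operatorname{sgn}f_{\mathbf z,\lambda})-\mathcal R(f_c)=O\big(\delta^{\gamma/(8\gamma+8\beta+4)}\big).$$

*Proof.* The operator $I_\sigma$ has norm at most $\sigma^{-d}$ from $L^1$ to $L^\infty$, and at most $A$ on $L^2$. By the Riesz–Thorin theorem, its norm from $L^q$ to $L^{q'}$ is $O(\sigma^{d-2d/q})$, where $1/q+1/q'=1$. So (4.2) gives $\|I_\sigma f_\rho^\phi\|_{K_\sigma}^2=O(\sigma^{-2d/q})$.

Use Proposition 1 and (4.1) with $g=I_\sigma f_\rho^\phi$ and $\sigma^{2\alpha\theta}=\lambda^\gamma$. This yields
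$$\mathbb E\,\mathcal E(f_{\mathbf z,\lambda})-\mathcal E(f_\rho^\phi)=O\big(\sigma^{2\alpha\theta}+\lambda\sigma^{-2d/q}+\lambda^{-\beta-1/2}m^{-1/4}\big)=O(\lambda^\gamma).$$
The result follows from (4.4) and Jensen's inequality. □

### 4.3 The condition on the marginal distribution

We finish by justifying Remark 1. The argument adapts the classical construction of arbitrarily slow rates (see [3, Chapter 7]) by placing the unknown labels on a set of volume zero.

**Proposition 2.** *For any measurable learning rule $\mathbf z\mapsto\mathcal C_{\mathbf z}$, there are a measure $\rho$ and a constant $c>0$ such that $f_c=1$ almost everywhere with respect to $V$, and*
$$\mathbb E\,\mathcal R(\mathcal C_{\mathbf z})-\mathcal R(f_c)\ge\frac c{\log(m+4)}\quad\text{for infinitely many }m.$$
*Thus $f_c$ belongs to every $(L^1(X),H_2^1(X))_\theta$, but no polynomial rate holds.*

*Proof.* Choose distinct points $\xi_1,\xi_2,\dots$ in $X$. Let $\rho_X$ give $\xi_j$ the mass
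$$\mu_j=\frac1{\log(j+3)}-\frac1{\log(j+4)}\le\frac1j,$$
and spread the remaining mass $1-1/\log4$ proportionally to $V$. For $b\in\{1,-1\}^{\mathbb N}$, give $\xi_j$ the label $b_j$ and all other points the label $1$. Then $\mathcal R(f_c)=0$, and $f_c=1$ outside a countable set. The expected excess error is at least
$$e_m(b):=\sum_{j>m}\mu_j\operatorname{Prob}\{\mathcal C_{\mathbf z}(\xi_j)\ne b_j\}.$$
Note that $0\le e_m(b)\le T_m:=\sum_{j>m}\mu_j=1/\log(m+4)$.

Now let the $b_j$ be independent uniform signs. For $j>m$, the sample misses $\xi_j$ with probability $(1-\mu_j)^m\ge1/e$. On that event $b_j$ is independent of the sample, so the prediction at $\xi_j$ is wrong with probability $1/2$. Hence $\mathbb E_b\,e_m(b)/T_m\ge1/(2e)$ for all $m$. By bounded convergence, there is a $b$ for which $e_m(b)/T_m$ does not tend to $0$. □
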